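# A Nyquist Rate for the Kalman Filter: Sharp Filter Counts for Every Closed-Loop Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many fixed filters are needed to represent all Kalman predictors of order $d$ whose closed-loop eigenvalues lie in a given subset $\Lambda$ of the unit disc. The generalized Kolmogorov width of this class has a sharp threshold at $\tau(\Lambda)d$ filters, where $\tau(\Lambda)$ is the integral of an upper envelope of Poisson kernels. Below the threshold the width is bounded away from zero, and above it the width decays exponentially. The result holds for every spectral set, uniformly in the forecast memory and the number of outputs, and it needs no assumption on eigenvectors.

The same threshold governs the regret of online least squares on a filter bank, such as the SLIP algorithm of Rashidinejad, Jiao and Russell. For scalar outputs, real eigenvalues and $\log T\ll d\le T^{o(1)}$, the best bank of $k$ filters has worst-case regret $T^{1+o(1)}\exp(-\pi k/2d)$ until $k$ reaches $\frac2\pi d\log T$. We also show that the excitation condition in the analysis of SLIP fails for every sufficiently accurate bank, and we prove a regret bound without it.

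## 1 Introduction

A common way to predict a time series with long memory is to pass its history through a few fixed filters and learn a linear readout. The standard model for studying this method is the linear dynamical system (LDS)

$$h_{t+1}=Ah_t+\eta_t,\qquad y_t=Ch_t+\zeta_t, \tag{1}$$

with a hidden state $h_t\in\mathbb R^d$ and Gaussian noise. The benchmark is the stationary Kalman predictor

$$m_t=\sum_{i=1}^{t-1}CG^{i-1}K\,y_{t-i},\qquad G=A-KC. \tag{2}$$

Its forecast memory is long when the closed-loop matrix $G$ has eigenvalues near the unit circle.

Rashidinejad, Jiao and Russell (2020), hereafter RJR, proposed to measure the compressibility of (2) by a generalized Kolmogorov width. Over a horizon $T$, they found that $\Omega(T)$ filters are needed for general $G$, and stated that $O(\log^2T)$ suffice when $G$ is diagonalizable with real eigenvalues. Their algorithm SLIP runs ridge regression on these filters. Its stated regret is $O(\log^{11}T)$ under an additional *filter quadratic condition*.

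This leaves open what happens between the real axis and the whole disc. It also leaves open most of the real case. The proof in RJR bounds the spectral projectors of $G$ by one, which is valid for symmetric $G$. However, $A-KC$ need not be symmetric, and a diagonalizable matrix can be arbitrarily close to a Jordan block.

We show that one number answers both questions. For a spectral set $\Lambda$, let

$$\tau(\Lambda)=\frac1{2\pi}\int_0^{2\pi}\max_{\lambda\in\Lambda}\ \frac12\left(\frac{1-|\lambda|^2}{|e^{i\omega}-\lambda|^2}+\frac{1-|\lambda|^2}{|e^{i\omega}-\bar\lambda|^2}\right)\mathrm d\omega. \tag{3}$$

We call it the *Nyquist rate* of $\Lambda$. It counts filters per hidden state, as the classical rate counts samples per unit time. We prove three results.

**1. A sharp threshold for every spectrum.** Theorem 1 shows that $(1-\varepsilon)\tau(\Lambda)d$ filters leave a constant approximation error, however they are chosen. Beyond $(1+\varepsilon)\tau(\Lambda)d$ filters the error decays exponentially.

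**2. The regret of the best filter bank.** Theorem 2 carries the threshold over to online prediction. Real eigenvalues alone do not permit a filter count that is polylogarithmic in $T$ and $d$. For $\log T\ll d\le T^{o(1)}$, regret $T^{o(1)}$ takes $(\frac2\pi+o(1))d\log T$ filters, and we find the exact regret exponent for smaller banks.

**3. The filter quadratic condition.** Theorem 3 shows that no bank with the accuracy used by RJR satisfies their condition, for any $A$ with spectral radius at most one. It also gives a regret bound for scalar outputs that needs no excitation and applies to every bank.

## 2 Related work

Spectral filtering was introduced by Hazan et al. (2017) and extended by Hazan et al. (2018). Marsden and Hazan (2026) handle noiseless diagonalizable systems with spectrum in a wedge, with bounds that depend on the eigenvector condition number. The closest recent filter count is due to Ran-Milo et al. (2026). For noiseless systems with $q$ hard modes, including non-semisimple ones, they show that $q$ filters are necessary for bounded readouts and that $q\,\mathrm{polylog}(T,q)$ suffice. For Kalman predictors, we identify the factor multiplying the number of modes, with its leading constant, for each spectral set.

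Widths of classes of analytic functions go back at least to Fisher and Micchelli (1980). They have been used to choose rational bases for a given pole region (Oliveira e Silva, 1996; Tóth et al., 2009). That theory gives the geometric rate of decay as $k\to\infty$. We ask where the decay begins as a function of the order $d$, and we borrow its use of Blaschke products. Sums of Poisson kernels describe the frequency resolution of a single rational basis (Ninness et al., 1999). Expression (3) has the form of the normalizing constant of Shtarkov (1987). Our lower bound adapts the comparison of a trace with a Hilbert–Schmidt norm from Landau (1967).

Tsiamis and Pappas (2020) and Ghai et al. (2020) obtain polylogarithmic regret with a lookback window whose length grows with the forecast memory. Pai and Zheng (2026) treat nonstochastic noise using predictive hints. Tsiamis and Pappas control each new regressor through a recursion given by the minimal polynomial of $A$. We apply this idea with the Kalman recursion instead, which removes the dependence on that polynomial. We also use a known identity for ridge regression (Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2013) and a blocking argument in the style of Simchowitz et al. (2018) and Ziemann (2023).

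## 3 Preliminaries and problem formulation

### 3.1 Notation

The open unit disc is $\mathbb D$, the unit circle is $\mathbb T$, and $\sigma$ is normalized arc length on $\mathbb T$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm. We write $x\lesssim_M y$ if $x$ is at most $y$ times a constant depending only on $M$. The constants $c,C_0>0$ are absolute and may change between occurrences.

A *spectral set* is a nonempty compact set that is closed under complex conjugation. For $\lambda\in\mathbb D$, $\xi\in\mathbb T$ and a spectral set $\Lambda\subset\mathbb D$, put

$$p_\lambda(\xi)=\frac{1-|\lambda|^2}{|\xi-\lambda|^2},\qquad p_\Lambda(\xi)=\max_{\lambda\in\Lambda}\frac{p_\lambda(\xi)+p_{\bar\lambda}(\xi)}2 .$$

Thus $\tau(\Lambda)=\int p_\Lambda\,\mathrm d\sigma\ge1$.

### 3.2 Problem statement

In (1), $y_t\in\mathbb R^m$, and the noises $\eta_t\sim N(0,Q)$ and $\zeta_t\sim N(0,R)$ are independent. Let $P\succeq0$ solve the Riccati equation

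$$P=GPG^\top+Q+KRK^\top,\qquad K=APC^\top V^{-1},\qquad V=CPC^\top+R. \tag{4}$$

As in RJR, $h_1\sim N(0,P)$, independently of the noise. The innovations $e_t=y_t-m_t$ are then i.i.d. $N(0,V)$ (Kailath et al., 2000).

Our regret results concern $m=1$. A *bank* is an orthonormal family $\phi_1,\dots,\phi_k\in\mathbb R^T$, where $1\le k\le T$ and $T\ge2$. Let $\psi_i=[\phi_1(i),\dots,\phi_k(i)]^\top$. For $\alpha>0$, online least squares on the bank is

$$f_t=\sum_{i=1}^{t-1}\psi_iy_{t-i},\qquad Z_t=\alpha I+\sum_{i\le t}f_if_i^\top,\qquad \hat m_t=f_t^\top Z_{t-1}^{-1}\sum_{i<t}y_if_i. \tag{5}$$

SLIP is (5) with the leading eigenvectors of a particular Hankel matrix as its bank. The regret is

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[(y_t-\hat m_t)^2-(y_t-m_t)^2\big].$$

### 3.3 The coefficient set

For a spectral set $\Lambda\subset\mathbb D$, define

$$W(\Lambda,d)=\big\{\mathcal O=[CK,\ CGK,\ CG^2K,\dots]\ :\ \operatorname{spec}(G)\subset\Lambda,\ \|\mathcal O\|\le1\big\}.$$

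Here $G\in\mathbb R^{d\times d}$, $C\in\mathbb R^{m\times d}$ and $K\in\mathbb R^{d\times m}$ are otherwise arbitrary. The generalized width of RJR is

$$d_k(W)=\inf_{u_1,\dots,u_k}\ \sup_{\mathcal O\in W}\ \inf_{a_1,\dots,a_k\in\mathbb R^{m\times m}}\Big\|\mathcal O-\sum_{j=1}^ka_ju_j\Big\|,$$

where each $u_j$ has $m$ square-summable rows. Lemma 3 shows that the scalar elements of $W$, after scaling, are Kalman predictors of actual systems.

**Remark 1.** Some normalization is necessary. The matrix $G=\left[\begin{smallmatrix}\lambda&x\\0&0\end{smallmatrix}\right]$ with real $\lambda\ne0$ is diagonalizable, and the upper right entry of $G^i$ is $x\lambda^{i-1}$. Letting $x\to\infty$ shows that the unnormalized set in Theorem 2(2) of RJR has infinite width when $d=2$ and $2k<T-1$. Our normalization is natural because (4) gives $\|\mathcal O\|^2\le\|V\|/\lambda_{\min}(R)$.

## 4 Approximation error: a sharp threshold

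**Theorem 1 (Nyquist rate).** *Let $\Lambda\subset\mathbb D$ be a spectral set, $\tau=\tau(\Lambda)$ and $W=W(\Lambda,d)$. Let $m\ge1$ and $\varepsilon\in(0,1)$.*

1. *Suppose that $d$ is even or $\Lambda$ is real. If $k\le(1-\varepsilon)\tau d$, then*
$$d_k(W)\ge c\,\varepsilon^{3/2}.$$
2. *For every $d$ and $k$,*
$$d_k(W)\le C_\varepsilon\,\tau\exp\Big(-c_\varepsilon\Big(\frac k\tau-(1+\varepsilon)d\Big)\Big).$$

*The constants $c_\varepsilon,C_\varepsilon>0$ depend only on $\varepsilon$. The upper bound is achieved by scalar rational filters whose poles are sampled from an explicit distribution.*

It follows that the number of filters needed for error $\delta$ is $(1+o(1))\tau d$ whenever $\delta\to0$ and $\log(\tau/\delta)=o(d)$. The set $\Lambda$ may vary with $d$ and may approach the unit circle. Filters that mix the output channels do not lower the threshold.

**Example 1.** Let $t_\rho=(1+\rho)/(1-\rho)$, which measures the forecast memory. For real eigenvalues,

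$$\tau([-\rho,\rho])=1+\frac2\pi\log t_\rho. \tag{6}$$

For the wedge $\{re^{i\omega}:0\le r\le\rho,\ |\omega|\le\varphi\}$ with fixed $0<\varphi\le\pi$,

$$\tau=\Big(\frac{\varphi}{2\pi}+o(1)\Big)t_\rho\qquad\text{as }\rho\to1. \tag{7}$$

With $t_\rho$ of order $T$, these give the contrast between real and complex spectra that RJR observed.

## 5 Regret of a fixed filter bank

### 5.1 The regret threshold

We now allow eigenvalues on the unit circle. Let $\Lambda\subset\overline{\mathbb D}$ be a spectral set that is star-shaped about $0$, such as $[-1,1]$ or a wedge. For $\rho\in(0,1)$, write

$$\Lambda_\rho=\{\lambda\in\Lambda:|\lambda|\le\rho\},\qquad\tau_\rho=\tau(\Lambda_\rho).$$

Fix $M\ge9$. Let $\mathcal S(\Lambda,d)$ be the class of systems (1) with one output and at most $d$ states such that

$$\operatorname{spec}(G)\subset\Lambda,\qquad 1/M\le R\le V\le M,\qquad \mathbb E\,y_t^2\le Mt^M\ \text{ for all }t.$$

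The last condition allows marginally stable systems with polynomially growing outputs.

**Theorem 2 (Regret threshold).** *Let $\varepsilon,\rho\in(0,1)$ and $\delta\in(0,1/2)$.*

1. *Suppose $k\le(1-\varepsilon)\tau_\rho(d-2)$. For every bank of $k$ filters there is a system in $\mathcal S(\Lambda_\rho,d)$ such that, for each $\alpha>0$, with probability at least $1-2/T$,*
$$\mathrm{Regret}(T)\ge c\,\varepsilon^3\,\frac{T(1-\rho)}d-C_0\,k\log(T+1/\alpha).$$
2. *Suppose $k\ge\tau_\rho\big((1+\varepsilon)d+C_{\varepsilon,M}\log T\big)$ and $d(1-\rho)\le1$. There are a bank of $k$ filters and an $\alpha\asymp_M k+\log(T/\delta)$ such that, for every system in $\mathcal S(\Lambda,d)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\lesssim_M Td(1-\rho)+k\log(T/\delta).$$
*If $\Lambda=\Lambda_\rho$, the first term and the assumption $d(1-\rho)\le1$ can be dropped.*

Informally, $k$ filters cover the spectrum out to the radius $\rho$ at which $\tau_\rho d=k$. The rest of the spectrum costs about $1-\rho$ per step, up to factors of $d$.

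**Corollary 1 (Real eigenvalues).** *Let $T\to\infty$ with $d/\log T\to\infty$, $d=T^{o(1)}$ and $\pi k/(2d\log T)\to x>0$. Let $\mathrm{Reg}^*$ be the worst-case median regret over $\mathcal S([-1,1],d)$, minimized over all banks of $k$ filters and all $\alpha\ge\exp(-d)$. Then*

$$\mathrm{Reg}^*=T^{1-x+o(1)}\quad\text{if }x<1,\qquad\qquad \mathrm{Reg}^*\lesssim_Mk\log T\quad\text{if }x>1.$$

**Remark 2.** For $\Lambda=[-1,1]$, the system in Theorem 2(1) can be chosen so that $G$ has distinct real eigenvalues. It satisfies $\|A\|\le1$ and $\|C\|,\|P\|,\|Q\|,\|\mathcal O\|\le5$, and $Q$ has condition number $O(d/(1-\rho))$. It therefore meets assumptions (i) and (ii) of Theorem 1 in RJR. Taking $\rho=\varepsilon=1/2$ and $d=2k+2$ shows that SLIP, with its prescribed tuning, has regret $T/\mathrm{polylog}(T)$ on such a system.

### 5.2 The filter quadratic condition

The remaining assumption of RJR concerns the matrices

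$$\Omega_t(A;\psi)=\sum_{1\le n<t}\Big(\sum_{i=1}^n\psi_i\otimes A^{n-i}\Big)\Big(\sum_{i=1}^n\psi_i\otimes A^{n-i}\Big)^{\!\top}.$$

At $t=T$ it requires $T\,\Omega_{s/2}\succeq\Omega_{T+1}$ for some $s=O(T/(k\log k))$. Their proof also uses a bank that approximates each $\mu(\lambda)=(1,\lambda,\dots,\lambda^{T-1})$ to within about $T^{-2}$. These two requirements are incompatible, and the first can be avoided.

**Theorem 3 (Excitation).**

1. *Let $T$ exceed an absolute constant. Suppose that the span of a bank is within distance $T^{-3/2}$ of $\mu(\lambda)$ for every $\lambda\in[0,1]$. Then $T\,\Omega_{s/2}(A;\psi)\not\succeq\Omega_{T+1}(A;\psi)$ for every $s\le T/12$ and every $A$ with spectral radius at most one.*
2. *Take any bank, any system in $\mathcal S(\overline{\mathbb D},d)$, any fixed $\theta\in\mathbb R^k$ and $\delta\in(0,1/2)$. Let $\alpha=2M(k+2\log(T/\delta))$. With probability at least $1-6\delta$,*
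$$\mathrm{Regret}(T)\lesssim_M\sum_{t=1}^T(m_t-\theta^\top f_t)^2+\alpha\|\theta\|^2+k\log(T/\delta).$$

In particular, whenever $k=O(\log^2T)$ filters have bounded total bias with a bounded readout, the regret is $O(\log^3T)$.

## 6 Proof roadmap of Theorem 1

The coefficient sequences that share a list of eigenvalues form a $d$-dimensional space of rational functions, described by a Blaschke product $B$. A rational bank is described by a second Blaschke product $\Phi$. The approximation error is small when $|\Phi/B|$ is small on a region surrounding $\Lambda$.

**Upper bound.** The function $-\log|B|$ is the Green potential of the eigenvalues. Spreading each eigenvalue radially over a hyperbolic ball leaves this potential unchanged outside the ball. We exhibit one density, of mass about $\tau$, that dominates the spread version of every conjugate pair in $\Lambda$. Drawing the zeros of $\Phi$ from this density handles all $B$ at once.

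**Lower bound.** At each frequency we choose the function in the class that is most concentrated there, and we use these functions as the columns of an integral operator $J$. The trace of $J$ and its squared Hilbert–Schmidt norm both equal $\tau d$. The upper bound shows that singular values of $J$ far beyond index $\tau d$ are negligible. Together these facts prevent $J$ from being close to an operator of rank $(1-\varepsilon)\tau d$.

## 7 Discussion and future work

The rate $\tau(\Lambda)$ fixes the number of filters per hidden state, both for approximation and for online least squares. It therefore limits what any replacement of the filters in SLIP can achieve.

The regret results cover scalar outputs without inputs, and the lower bound concerns predictors of the form (5). It does not restrict methods that adapt their filters to the data. The two filter counts in Theorem 2 match to leading order when $d\gg\log T$, and the leading regret terms differ by a factor of $d^2$. Our constant $C_\varepsilon$ is exponential in $1/\varepsilon$, so the true size of the transition window remains open.

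## References

- K. Azoury and M. Warmuth (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning* 43.
- S. Fisher and C. Micchelli (1980). The $n$-width of sets of analytic functions. *Duke Math. J.* 47.
- S. Garcia, J. Mashreghi and W. Ross (2016). *Introduction to Model Spaces and their Operators*. Cambridge University Press.
- U. Ghai, H. Lee, K. Singh, C. Zhang and Y. Zhang (2020). No-regret prediction in marginally stable systems. *COLT*.
- E. Hazan, K. Singh and C. Zhang (2017). Learning linear dynamical systems via spectral filtering. arXiv:1711.00946.
- E. Hazan, H. Lee, K. Singh, C. Zhang and Y. Zhang (2018). Spectral filtering for general linear dynamical systems. arXiv:1802.03981.
- T. Kailath, A. Sayed and B. Hassibi (2000). *Linear Estimation*. Prentice Hall.
- H. Landau (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117.
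- A. Marsden and E. Hazan (2026). The power of second order methods for sequence preconditioning. arXiv:2605.08390.
- B. Ninness, H. Hjalmarsson and F. Gustafsson (1999). Generalized Fourier and Toeplitz results for rational orthonormal bases. *SIAM J. Control Optim.* 37.
- T. Oliveira e Silva (1996). A $n$-width result for the generalized orthonormal basis function model. *IFAC World Congress*.
- C.-F. Pai and Y. Zheng (2026). Online nonstochastic prediction: logarithmic regret via predictive online least squares. arXiv:2605.04364.
- Y. Ran-Milo, A. Assos and E. Hazan (2026). A memory efficient unified algorithm for online learning of linear dynamical systems. arXiv:2607.02050.
- P. Rashidinejad, J. Jiao and S. Russell (2020). SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.
- Y. Shtarkov (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* 23.
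- M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. *COLT*.
- R. Tóth, P. Heuberger and P. Van den Hof (2009). Asymptotically optimal orthonormal basis functions for LPV system identification. *Automatica* 45.
- A. Tsiamis and G. Pappas (2020). Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141.
- F. Zhdanov and Y. Kalnishkan (2013). An identity for kernel ridge regression. *Theoret. Comput. Sci.* 473.
- I. Ziemann (2023). A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. *IEEE Trans. Automat. Control*.

## Guide to the appendix

Appendix A collects facts about rational functions and verifies Example 1. Appendix B proves Theorem 1, and Appendix C proves Theorem 3. Appendix D uses both to prove Theorem 2 and Corollary 1.

## A Rational functions

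### A.1 Model spaces

We identify a square-summable sequence $(u_i)_{i\ge0}$ with $u(z)=\sum_iu_iz^i$ in the Hardy space $H^2$. We call $u$ *real* if its coefficients are real. The first $n$ terms of $u$ are denoted $u_{<n}$, and $\|u\|_\infty$ is the supremum of $|u|$ on $\mathbb D$. By Cauchy–Schwarz, $|u(z)|^2\le\|u\|^2/(1-|z|^2)$.

Let $b_a(z)=(z-a)/(1-\bar az)$. For $B=\prod_{i=1}^db_{\lambda_i}$ with all $\lambda_i\in\mathbb D$, put $q_B=\prod_i(1-\bar\lambda_iz)$ and

$$\mathcal M_B=\{v/q_B:\ v\text{ a polynomial of degree}<d\}.$$

We use the following standard facts (Garcia et al., 2016).

**(M1)** $\mathcal M_B$ is the orthogonal complement of $BH^2$ in $H^2$.

**(M2)** For each $u\in\mathcal M_B$ there is a $\tilde u\in\mathcal M_B$ with $\tilde u=B\bar z\bar u$ on $\mathbb T$.

**(M3)** Evaluation at $\xi\in\mathbb T$ is represented in $\mathcal M_B$ by $j_{B,\xi}(z)=(1-\overline{B(\xi)}B(z))/(1-\bar\xi z)$, and
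$$\|j_{B,\xi}\|^2=j_{B,\xi}(\xi)=\sum_ip_{\lambda_i}(\xi).$$

Let $\mathcal B(\Lambda,d)$ be the set of such products whose $d$ zeros lie in $\Lambda$ and form a multiset closed under conjugation. For these $B$, the space $\mathcal M_B$ is the complexification of its real elements. The real elements are exactly the scalar functions $C(I-zG)^{-1}K$ with real $C,G,K$ and with $G$ having eigenvalues $\lambda_1,\dots,\lambda_d$. Cramer's rule gives one inclusion, and the companion realization gives the other.

For a second Blaschke product $\Phi$, define

$$\operatorname{err}(B,\Phi)=\sup\{\operatorname{dist}(u,\mathcal M_\Phi):u\in\mathcal M_B,\ \|u\|\le1\}.$$

By (M1), $\operatorname{dist}(u,\mathcal M_\Phi)$ is the supremum of $|\langle\Phi v,u\rangle|$ over polynomials $v$ with $\|v\|\le1$. By (M2),

$$\langle\Phi v,u\rangle=\frac1{2\pi i}\oint_{\mathbb T}\frac{\Phi}{B}\,v\tilde u\,\mathrm dz. \tag{8}$$

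**Lemma 1 (Tail bound).** *If the $d$ zeros of $B$ have modulus at most $\rho<1$, then every $u\in\mathcal M_B$ satisfies*
$$\|u-u_{<n}\|\le3^d\exp(-n(1-\rho)/2)\,\|u\|.$$

*Proof.* Take $\Phi=z^n$ in (8) and move the contour to the circle of radius $r=(1+\rho)/2$. There, each factor of $B$ has modulus at least $(r-\rho)/(1-r\rho)=1/(2+\rho)\ge1/3$. The mean of $|v\tilde u|$ on this circle is at most $\|u\|$, and $r^n\le\exp(-n(1-\rho)/2)$. ∎

### A.2 Verification of Example 1

The map $z\mapsto i(1+z)/(1-z)$ sends $[-\rho,\rho]$ to $\{iy:1/t_\rho\le y\le t_\rho\}$. It sends the measure $p_\lambda\,\mathrm d\sigma$ to $y\,\mathrm dx/(\pi(x^2+y^2))$ on $\mathbb R$. This density is largest at the admissible $y$ closest to $|x|$. Integrating over the three ranges of $|x|$ gives $\frac2\pi(\frac\pi4+\log t_\rho+\frac\pi4)$, which is (6).

For the wedge, $p_\Lambda\le t_\rho$ everywhere. Fix $\omega\in(0,\pi)$. One of $\lambda,\bar\lambda$ lies in the closed lower half-plane, and its kernel at $e^{i\omega}$ is at most $1/\sin^2\omega$. Hence $p_\Lambda(e^{i\omega})/t_\rho\to1/2$ for $\omega<\varphi$, the lower bound coming from $\lambda=\rho e^{i\omega}$. For $\omega>\varphi$, the value $p_\Lambda(e^{i\omega})$ stays bounded. Symmetry and dominated convergence give (7).

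## B Width analysis: Proof of Theorem 1

### B.1 Hyperbolic coordinates

Let $D$ be the hyperbolic distance on $\mathbb D$, with length element $2|\mathrm dz|/(1-|z|^2)$. Then $|b_a(z)|=\tanh(D(a,z)/2)$. The Green function is $g(a,z)=-\log|b_a(z)|$.

Write $a=\tanh(r/2)\,\xi$ with $r\ge0$ and $\xi\in\mathbb T$. The hyperbolic area element satisfies

$$\mathrm dS=2\pi\sinh r\,\mathrm dr\,\mathrm d\sigma(\xi)\le2\pi\,\mathrm d(\sinh r)\,\mathrm d\sigma(\xi). \tag{9}$$

If $\lambda=\tanh(r'/2)\,\xi'$, then $1/p_\lambda(\xi)=\cosh r'-\sinh r'\operatorname{Re}(\xi\bar\xi')$. The hyperbolic law of cosines therefore gives

$$\cosh D(a,\lambda)=\cosh r\cosh r'-\sinh r\sinh r'\operatorname{Re}(\xi\bar\xi')\ \ge\ \frac{\sinh r}{p_\lambda(\xi)}. \tag{10}$$

For a spectral set $\Lambda'$ and $\lambda\in\Lambda'$ we have $p_\lambda\le2p_{\Lambda'}$. So $D(a,\Lambda')\le t$ implies $\sinh r\le2p_{\Lambda'}(\xi)\cosh t$, and (9) yields

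$$S\{a:D(a,\Lambda')\le t\}\le4\pi\,\tau(\Lambda')\cosh t. \tag{11}$$

### B.2 Upper bound

**Lemma 2 (Random bank).** *Let $\Lambda\subset\mathbb D$ be a spectral set, $\tau=\tau(\Lambda)$ and $\varepsilon\in(0,1]$. There is a probability measure $\nu$ on $\mathbb D$ with the following property. Draw $a_1,\dots,a_{\lfloor k/2\rfloor}$ independently from $\nu$ and set $\Phi=\prod_ib_{a_i}b_{\bar a_i}$. Then for every spectral set $\Lambda'\subset\Lambda$,*

$$\mathbb E\sup_{B\in\mathcal B(\Lambda',d)}\operatorname{err}(B,\Phi)\le C_\varepsilon\,\tau(\Lambda')\exp\Big(-c_\varepsilon\Big(\frac k\tau-(1+\varepsilon)d\Big)\Big).$$

*Proof.* Choose $s=s(\varepsilon)$ so large that $L=\log\cosh s$ satisfies
$$\frac{L}{L+2}\tanh(s/2)\ge\frac1{1+\varepsilon}.$$

**Step 1: the distribution.** Define

$$\Gamma(a)=\min\Big\{1,\frac{p_\Lambda(\xi)}{\sinh r}\Big\}\,\mathbf 1\{\sinh r\le2p_\Lambda(\xi)\cosh s\}.$$

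By (9),
$$\int\Gamma\,\mathrm dS\le2\pi\tau\big(1+\log(2\cosh s)\big)\le2\pi\tau(L+2).$$
Let $\nu$ be proportional to $\Gamma\,\mathrm dS$. It is invariant under conjugation.

For $\lambda\in\Lambda$, define the radial bump

$$\Gamma_\lambda(a)=\frac{\mathbf 1\{D(a,\lambda)\le s\}}{\cosh D(a,\lambda)},\qquad\text{so that}\qquad\int\Gamma_\lambda\,\mathrm dS=2\pi L.$$

Inequality (10) shows that $\Gamma\ge\frac12(\Gamma_\lambda+\Gamma_{\bar\lambda})$.

**Step 2: comparing $\Phi$ with $B$.** Put

$$g^*(z)=\max_{\lambda\in\Lambda'}\tfrac12\big(g(\lambda,z)+g(\bar\lambda,z)\big),\qquad \mathcal Z=\{z:2s\le D(z,\Lambda')\le2s+1\}.$$

Every $B\in\mathcal B(\Lambda',d)$ satisfies $|B|\ge\exp(-d\,g^*)$, because its zeros are closed under conjugation. On $\mathcal Z$ we have $g^*\ge g_0:=\frac12\log\coth(s+\frac12)$.

Fix $z\in\mathcal Z$ and $\lambda\in\Lambda'$. On the support of $\Gamma_\lambda$ we have $D(a,z)\ge s$. The inequality $1-\exp(-2x)\ge2x\exp(-x)$ then gives

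$$1-|b_a(z)|^2\ge2\tanh(s/2)\,g(a,z).$$

The function $g(\cdot,z)$ is harmonic near that support. By the mean value property,
$$\int\Gamma_\lambda(a)\,g(a,z)\,\mathrm dS(a)=2\pi L\,g(\lambda,z).$$
The same holds for $\bar\lambda$. Using Step 1 and maximizing over $\lambda\in\Lambda'$, we obtain

$$\int\big(1-|b_a(z)|^2\big)\,\mathrm d\nu(a)\ge\frac{2L\tanh(s/2)}{\tau(L+2)}\,g^*(z)\ge\frac{2g^*(z)}{(1+\varepsilon)\tau}.$$

By Cauchy–Schwarz and the symmetry of $\nu$, we have $\mathbb E|b_a(z)b_{\bar a}(z)|\le\mathbb E|b_a(z)|^2$. Independence now gives

$$\mathbb E\sup_B\Big|\frac{\Phi(z)}{B(z)}\Big|\le\exp\Big(-\frac{g^*(z)}{1+\varepsilon}\,Y\Big),\qquad Y=\frac{k-1}\tau-(1+\varepsilon)d. \tag{12}$$

**Step 3: the approximation error.** Let $\chi(z)$ be $D(z,\Lambda')-2s$, clipped to $[0,1]$. This Lipschitz function vanishes near the zeros of $B$ and equals one near $\mathbb T$. Its derivative vanishes off $\mathcal Z$, and $|\bar\partial\chi|\le1/(1-|z|^2)$.

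By Green's formula, the right side of (8) equals $\frac1\pi\iint_{\mathbb D}(\Phi/B)\,v\tilde u\,\bar\partial\chi$, integrated with respect to Euclidean area. When $\|u\|,\|v\|\le1$, we have $|v\tilde u|\le1/(1-|z|^2)$. Therefore

$$\operatorname{err}(B,\Phi)\le\frac1{4\pi}\int_{\mathcal Z}|\Phi/B|\,\mathrm dS.$$

Let $c_\varepsilon=g_0/2$. If $Y\ge0$, then (11) and (12) give
$$\mathbb E\sup_B\operatorname{err}(B,\Phi)\le\tau(\Lambda')\cosh(2s+1)\exp(-c_\varepsilon Y).$$
If $Y<0$, the same bound holds because $\operatorname{err}\le1$. Since $\tau\ge1$, replacing $k-1$ by $k$ changes only the constant. ∎

*Proof of Theorem 1(2).* Take $\Lambda'=\Lambda$ and fix an outcome $\Phi$ that meets the bound of Lemma 2. Let $\phi_j$ be a real orthonormal basis of $\mathcal M_\Phi$, which has dimension at most $k$. Set $u_j=\phi_j^\top\otimes I_m$.

Given $\mathcal O\in W$, project each of its $m^2$ scalar sequences onto $\mathcal M_\Phi$. The result $\widetilde{\mathcal O}$ has the form $\sum_ja_ju_j$. For a unit vector $x\in\mathbb R^m$, the row $x^\top\mathcal O$ consists of $m$ sequences in $\mathcal M_B$, where the zeros of $B$ are the eigenvalues of $G$. Hence
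$$\|x^\top(\mathcal O-\widetilde{\mathcal O})\|\le\operatorname{err}(B,\Phi)\,\|x^\top\mathcal O\|\le\operatorname{err}(B,\Phi).\qquad∎$$

### B.3 Lower bound

*Proof of Theorem 1(1).* Put $N=\tau d$.

**Step 1: the operator.** For each $\xi\in\mathbb T$, choose measurably a point $\lambda(\xi)\in\Lambda$ attaining $p_\Lambda(\xi)$. Let $B_\xi=(b_{\lambda(\xi)}b_{\overline{\lambda(\xi)}})^{d/2}$, read as $b_{\lambda(\xi)}^d$ when $\lambda(\xi)$ is real. Write $j_\xi=j_{B_\xi,\xi}$. By (M3),
$$\|j_\xi\|^2=j_\xi(\xi)=d\,p_\Lambda(\xi).$$
Define $J$ on $L^2(\mathbb T,\sigma)$ by

$$Jv=\int j_\xi\,v(\xi)\,\mathrm d\sigma(\xi).$$

By Lemma 1, the $n$-th coefficient $(j_\xi)_n$ decays geometrically in $n$, uniformly in $\xi$. So $J$ is the sum, convergent in trace norm, of the rank-one operators $v\mapsto z^n\int(j_\xi)_n\,v(\xi)\,\mathrm d\sigma$. Summing their traces gives

$$\operatorname{tr}J=\int j_\xi(\xi)\,\mathrm d\sigma=N.\qquad\text{Also}\qquad\|J\|_{\rm HS}^2=\int\|j_\xi\|^2\,\mathrm d\sigma=N. \tag{13}$$

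Let $s_1\ge s_2\ge\cdots$ be the singular values of $J$. If $\Pi$ is the orthogonal projection onto a space $U$ of dimension at most $n$, the Eckart–Young theorem gives

$$\sum_{i>n}s_i^2\le\|(I-\Pi)J\|_{\rm HS}^2=\int\operatorname{dist}(j_\xi,U)^2\,\mathrm d\sigma. \tag{14}$$

**Step 2: the far tail.** Let $U=\mathcal M_\Phi$ be the random space of Lemma 2, with $n$ in place of $k$ and $1$ in place of $\varepsilon$. For each $\xi$, apply that lemma to $\Lambda'=\{\lambda(\xi),\overline{\lambda(\xi)}\}$, for which $\tau(\Lambda')=1$. Since $\operatorname{err}^2\le\operatorname{err}$, taking expectations in (14) gives

$$\sum_{i>n}s_i^2\lesssim N\exp\big(-c(n/\tau-2d)\big).$$

Split the indices into blocks of length $\lceil N\rceil$ and apply Cauchy–Schwarz to each block. For every integer $l\ge2$ this yields
$$\sum_{i>l\lceil N\rceil}s_i\lesssim N\exp(-cl/2).$$
Hence there is an integer $n\lesssim N/\varepsilon$ with

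$$\sum_{i>n}s_i\le\varepsilon N/4. \tag{15}$$

**Step 3: counting.** Suppose $u_1,\dots,u_k$ approximate $W$ with worst-case error $E$. Their rows span a space $U\subset H^2\otimes\mathbb C^m$ of dimension at most $km$.

Take a real unit vector $u\in\mathcal M_{B_\xi}$. The matrix whose first row carries $u$ in one of the $m$ channels, and whose other entries vanish, belongs to $W$. So that row is within $E$ of $U$. Splitting $j_\xi$ into real and imaginary parts shows that $j_\xi$, placed in any channel, is within $E\|j_\xi\|$ of $U$.

Let $s_i'$ be the singular values of $J\otimes I_m$. The analogue of (14) gives $\sum_{i>km}s_i'^2\le E^2mN$. We sum separately over the indices up to $km$, those between $km$ and $nm$, and those beyond $nm$. By (13), (15) and Cauchy–Schwarz,

$$mN\le\sum_is_i'\le m\sqrt{kN}+mE\sqrt{nN}+\varepsilon mN/4.$$

Since $\sqrt{k/N}\le1-\varepsilon/2$, we conclude that $E\ge\frac\varepsilon4\sqrt{N/n}\ge c\,\varepsilon^{3/2}$. ∎

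## C Excitation: Proof of Theorem 3

### C.1 The condition fails

Let $l=\lfloor\frac14\log T\rfloor$ and $u_n=(1-\exp(-n/T))^l$ for $0\le n\le T$, so that $u_0=0$. Choose a unit row vector $v$ and a complex number $a$ with $vA=av$. Then $|a|\le1$. With $\lambda_j=\exp(-j/T)$,

$$w_n:=u_n-au_{n-1}=\sum_{j=0}^l(-1)^j\binom lj(\lambda_j-a)\lambda_j^{n-1},\qquad1\le n\le T.$$

By the accuracy assumption, some $w'=\sum_j\theta_j\phi_j$ with $\theta\in\mathbb C^k$ satisfies $\|w'-w\|\le2^{l+1}T^{-3/2}$. Put $u_n'=\sum_{i\le n}w_i'a^{n-i}$. Then
$$\|u'-u\|\le T\|w'-w\|\le2^{l+1}T^{-1/2}.$$

The row vector $x=\theta^\top\otimes v$ satisfies $x\,\Omega_t\,x^*=\sum_{1\le n<t}|u_n'|^2$. We have $u_n\ge3^{-l}$ for $n\ge T/2$, and $u_n\le24^{-l}$ for $n\le s/2$. Hence

$$(x\,\Omega_{T+1}\,x^*)^{1/2}\ge\sqrt{T/2}\;3^{-l}-2^{l+1}T^{-1/2},\qquad(T\,x\,\Omega_{s/2}\,x^*)^{1/2}\le T\,24^{-l}+2^{l+1}.$$

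Both $6^l/\sqrt T$ and $\sqrt T/8^l$ tend to zero, so the second quantity is smaller than the first for large $T$. This proves part 1. ∎

### C.2 Regret without excitation

Signals are zero at times $t\le0$, and their norms are taken over $1\le t\le T$. For a power series $u$, write $(u*y)_t=\sum_iu_iy_{t-i}$. A filter $\phi\in\mathbb R^T$ is identified with $\sum_i\phi(i+1)z^i$. Define

$$o(z)=C(I-zG)^{-1}K,\qquad F=1-zo=\frac{\det(I-zA)}{\det(I-zG)}. \tag{16}$$

Then $e=F*y$. Iterating (4) gives $R\|o\|^2\le CPC^\top=V-R$, so $\|o\|\le\|F\|\le M$.

Let $\ell_t=f_t^\top Z_{t-1}^{-1}f_t$. The ridge identity states that

$$\sum_{t=1}^T\frac{(y_t-\hat m_t)^2}{1+\ell_t}=\min_{\theta}\Big\{\sum_{t=1}^T(y_t-\theta^\top f_t)^2+\alpha\|\theta\|^2\Big\}. \tag{17}$$

Indeed, the objective after $t-1$ steps is a quadratic with Hessian $2Z_{t-1}$. Adding the $t$-th square raises its minimum by the $t$-th term on the left.

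**Step 1: bounding $\ell_t$.** Convolutions commute, so the features obey the same recursion as the observations:

$$f_t=\sum_{i\ge0}o_if_{t-1-i}+n_t,\qquad n_t=\sum_{i=1}^{t-1}\psi_ie_{t-i}.$$

The vector $n_t$ is centered Gaussian with covariance at most $VI_k$. By Gaussian concentration and the choice of $\alpha$, with probability at least $1-\delta$ we have $\|n_t\|^2\le\alpha$ for all $t\le T$. The matrix $Z_{t-1}^{-1/2}[f_1|\cdots|f_{t-1}]$ has norm at most one. On this event, therefore,

$$\sqrt{\ell_t}\le\|o\|+\|n_t\|/\sqrt\alpha\le M+1. \tag{18}$$

**Step 2: three probabilistic bounds.** Let $x_t\in\mathbb R$ and $a_t\in[0,1]$ be predictable. Each of the following holds with probability at least $1-\delta$:

$$2\sum x_te_t\le\tfrac12\sum x_t^2+4V\log\tfrac1\delta, \tag{19}$$

$$\sum a_te_t^2\le2V\sum a_t+4V\log\tfrac1\delta, \tag{20}$$

$$\|y\|^2\lesssim_MT^{M+1}\log\tfrac1\delta. \tag{21}$$

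The first two are Markov's inequality for exponential supermartingales. They use $\mathbb E\exp(xe_t/2V)=\exp(x^2/8V)$ and $\mathbb E\exp(ae_t^2/4V)=(1-a/2)^{-1/2}\le\exp(a/2)$. The third is Gaussian concentration.

**Step 3: conclusion.** Put $\Delta_t=m_t-\hat m_t$, $\Delta_t^\theta=m_t-\theta^\top f_t$ and $\gamma_t=1/(1+\ell_t)$. All three are predictable. By (17),

$$\sum\gamma_t(e_t+\Delta_t)^2\le\sum(e_t+\Delta_t^\theta)^2+\alpha\|\theta\|^2.$$

Expand the squares. Apply (19) to $-\gamma_t\Delta_t$ and to $\Delta_t^\theta$, and apply (20) to $1-\gamma_t$. This gives

$$\tfrac12\sum\gamma_t\Delta_t^2\le2V\sum(1-\gamma_t)+\tfrac32\sum(\Delta_t^\theta)^2+\alpha\|\theta\|^2+12V\log\tfrac1\delta.$$

We have $\gamma_t=\det Z_{t-1}/\det Z_t$ and $\|f_t\|\le\|y\|$. So (21) gives

$$\sum(1-\gamma_t)\le\log\det(Z_T/\alpha)\le k\log(1+T\|y\|^2)\lesssim_Mk\log(T/\delta).$$

By (18), $\gamma_t$ is bounded below in terms of $M$. Finally, (19) applied to $\Delta_t$ gives
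$$\mathrm{Regret}(T)=\sum\Delta_t^2+2\sum\Delta_te_t\le\tfrac32\sum\Delta_t^2+4V\log\tfrac1\delta.$$
We have used six events, and part 2 follows. ∎

## D Regret analysis: Proof of Theorem 2

### D.1 Upper bound

Apply Lemma 2 to $\Lambda_\rho$, noting that $\tau_\rho\le k\le T$. For a suitable $C_{\varepsilon,M}$, we obtain a $\Phi$ with $\operatorname{err}(B,\Phi)\le T^{-M-1}$ for all $B\in\mathcal B(\Lambda_\rho,d)$. Choose a bank whose span contains $w_{<T}$ for every real $w\in\mathcal M_\Phi$.

Consider a system in $\mathcal S(\Lambda,d)$, and let $\lambda_i$ be the eigenvalues of $G$. Set $\lambda_i'=\rho\lambda_i/|\lambda_i|$ if $|\lambda_i|>\rho$, and $\lambda_i'=\lambda_i$ otherwise. Then $\lambda_i'\in\Lambda_\rho$, because $\Lambda$ is star-shaped. Define

$$X(z)=\prod_i\frac{1-\lambda_iz}{1-\lambda_i'z}.$$

The quantity
$$\frac{|1-xe^{i\omega}|^2}{(1+x)^2}=1-\frac{4x}{(1+x)^2}\cos^2(\omega/2)$$
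is nonincreasing in $x\in[0,1]$. So each factor of $X$ has modulus at most $2/(1+\rho)\le\exp(1-\rho)$. Since $X(0)=1$ and $d(1-\rho)\le1$,

$$\|X\|_\infty\le3,\qquad\|X-1\|^2=\|X\|^2-1\le7d(1-\rho). \tag{22}$$

By (16), $XF=\det(I-zA)/\prod_i(1-\lambda_i'z)$. Hence $XF=1-zo'$, where $o'$ is a real element of $\mathcal M_B$ for some $B\in\mathcal B(\Lambda_\rho,d)$. If the system has fewer than $d$ states, we add zeros at the origin. Moreover, $\|o'\|\le\|XF\|\le3M$.

Let $w$ be the projection of $o'$ onto $\mathcal M_\Phi$, and let $\theta$ be the coordinates of $w_{<T}$ in the bank. Then $\|\theta\|\le3M$ and

$$m_t-\theta^\top f_t=((X-1)*e)_t+(z(o'-w)*y)_t.$$

By (22) and Gaussian concentration, with probability at least $1-\delta$,
$$\|(X-1)*e\|^2\lesssim_MTd(1-\rho)+\log(1/\delta).$$
On the event (21), the second signal has squared norm at most $T\|o'-w\|^2\|y\|^2\lesssim_M\log(1/\delta)$. Theorem 3(2), with $\delta/8$ in place of $\delta$, now proves part 2. If $\Lambda=\Lambda_\rho$, then $X=1$ and the first signal vanishes. ∎

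### D.2 Realizing a filter as a Kalman predictor

**Lemma 3 (Realization).** *Let $d_0<d$, $B\in\mathcal B(\Lambda_\rho,d_0)$ and $H=2d/(1-\rho)$. Let $u\in\mathcal M_B$ be real with $\|u\|\le1$. There is a system in $\mathcal S(\Lambda_\rho,d)$ with*

$$o=\frac u{2\sqrt H},\qquad V=1,\qquad\tfrac12\le|F|\le\tfrac32\ \text{ on }\overline{\mathbb D}.$$

*The eigenvalues of $G$ are $0$ and the zeros of $B$. In addition, $\|A\|,\|C\|\le1$, $\|P\|\le4$ and $I/(81H)\preceq Q\preceq5I$.*

*Proof.* By (M3), every $v\in\mathcal M_{zB}$ satisfies $\|v\|_\infty^2\le H\|v\|^2$. Since $\mathcal M_B\subset\mathcal M_{zB}$, the function $F:=1-zu/(2\sqrt H)$ has the stated bounds. Write $F=a/q_B$, where $a$ is a real polynomial of degree at most $d_0$ with $a(0)=1$ and no zeros in $\overline{\mathbb D}$.

As the state space, take the real elements of
$$F^{-1}\mathcal M_{zB}=\{v/a:\deg v\le d_0\},$$
with the $H^2$ inner product. Let $Ax=(x-x(0))/z$ and $Cx=x(0)$. Both maps are contractions, and $C(I-zA)^{-1}x=x(z)$. The coefficient sequences in this space are exactly the solutions of the linear recurrence with characteristic polynomial $z^{d_0+1}a(1/z)$. Thus $\det(I-zA)=a(z)$, and $A$ is strictly stable.

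Let $x_j$ be an orthonormal basis of the state space, and put $\Sigma=\sum_j|x_j|^2$ on $\mathbb T$. This is the squared norm of point evaluation on $F^{-1}\mathcal M_{zB}$, so $\Sigma\le4\cdot H\cdot\frac94=9H$. It follows that

$$|F|^{-2}-\frac19-\frac\Sigma{81H}\ge\frac29\qquad\text{on }\mathbb T.$$

The left side is $|a|^{-2}$ times a real even trigonometric polynomial of degree at most $d_0$. By the Fejér–Riesz theorem, it equals $|x_*|^2$ for some $x_*$ in the state space, and $\|x_*\|\le2$. Set
$$R=\frac19,\qquad Q=x_*x_*^\top+\frac I{81H}.$$
The stationary output then has spectral density $|x_*|^2+\Sigma/(81H)+R=|F|^{-2}$.

Since $A$ is stable and $R>0$, equation (4) has a stabilizing solution $P$. The associated Kalman filter gives the unique canonical factorization of the spectral density (Kailath et al., 2000). Both $F$ and $1/F$ are analytic on $\overline{\mathbb D}$, and $F(0)=1$. So $F$ is the function (16) of this system, and $V=1$. By (16), $\det(I-zG)=q_B$, which identifies the eigenvalues of $G$. With $h_1\sim N(0,P)$ we have $y=F^{-1}*e$, so $\mathbb E\,y_t^2\le4$.

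Finally, $P$ is at most the stationary state covariance. In the stationary process, take $v$ in the state space. Then $\langle v,h_t\rangle=\sum_iv_iCA^ih_t$ is the conditional mean of $\sum_iv_iy_{t+i}$ given $h_t$. The spectral density is at most $4$, so its variance is at most $4\|v\|^2$. Hence $\|P\|\le4$. ∎

### D.3 Lower bound

**Step 1: choosing the system.** Let $d_0\in\{d-2,d-1\}$ be even. Let $\epsilon_0\le1$ be one third of the lower bound in Theorem 1(1). Put
$$H=\frac{2d}{1-\rho},\qquad n=\lceil2000H/\epsilon_0^2\rceil.$$
Let $U$ be the span of the bank.

Apply Theorem 1(1), with $m=1$, to the space $\{w_{<n}:w\in U\}$. This gives $B\in\mathcal B(\Lambda_\rho,d_0)$ and a real $u\in\mathcal M_B$ with $\|u\|\le1$ whose distance from that space exceeds $2\epsilon_0$. When $\Lambda=[-1,1]$, a small perturbation makes the zeros of $B$ distinct and nonzero, as claimed in Remark 2.

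Lemma 1 gives $\|u-u_{<n}\|\le\epsilon_0$. Hence $\|(u-w)_{<n}\|\ge\epsilon_0$ for every $w\in U$.

Take the system of Lemma 3. For $w\in U$, put $v=(o-w)/F$. Since $(o-w)_{<n}=(Fv_{<n})_{<n}$ and $\|F\|_\infty\le3/2$,

$$\|v_{<n}\|\ge\frac{\epsilon_0}{3\sqrt H}. \tag{23}$$

**Step 2: a fixed readout.** The regret of the fixed filter $w$ is

$$\mathcal R(w)=\|y-zw*y\|^2-\|e\|^2=2\langle e,x\rangle+\|x\|^2,\qquad x=zv*e.$$

The signal $x$ is predictable, so $\mathbb E\exp(-\langle e,x\rangle/2-\|x\|^2/8)=1$. By Cauchy–Schwarz,

$$\mathbb E\exp(-\mathcal R(w)/8)\le\big(\mathbb E\exp(-\|x\|^2/8)\big)^{1/2}.$$

Divide time into $\lfloor T/2n\rfloor$ blocks of length $2n$ and discard the remainder. Given the past, a block of $x$ has the form $x_0+Le'$. Here $x_0$ is fixed, $e'$ is standard Gaussian, and $L$ is the Toeplitz matrix with $v_i$ on subdiagonal $i+1$. By (23),
$$\|L\|_{\rm HS}^2\ge n\|v_{<n}\|^2\ge2000/9.$$
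A Gaussian integral gives

$$\mathbb E\exp(-\|x_0+Le'\|^2/8)\le\det(I+L^\top L/4)^{-1/2}\le(1+\|L\|_{\rm HS}^2/4)^{-1/2}\le\exp(-2).$$

Multiplying over the blocks and applying Markov's inequality, we obtain, for every $r>0$,

$$\mathbb P\big(\mathcal R(w)\le8\lfloor T/2n\rfloor-8r\big)\le\exp(-r). \tag{24}$$

**Step 3: the online algorithm.** Let $w^*\in U$ correspond to the minimizer in (17). That identity implies $\mathrm{Regret}(T)\ge\mathcal R(w^*)$. Comparing with $\theta=0$ gives $\|w^*\|^2\le\|y\|^2/\alpha$.

With probability at least $1-\exp(-T/2)\ge1-1/T$, we have $\|e\|\le2\sqrt T$ and hence $\|y\|\le4\sqrt T$. On this event, $w^*$ lies in the ball of $U$ of radius $r_0=4\sqrt{T/\alpha}$. Also $\|zw*y\|\le4T\|w\|$ for all $w$. So $\mathcal R$ is Lipschitz on the ball with constant $8T(4\sqrt T+4Tr_0)$.

Choose a deterministic net $\mathcal N$ of the ball whose mesh is the reciprocal of this constant. We can take $\log|\mathcal N|\lesssim k\log(T+1/\alpha)$. Apply (24) to each point of $\mathcal N$ with $r=\log(T|\mathcal N|)$. With probability at least $1-2/T$,

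$$\mathrm{Regret}(T)\ge8\lfloor T/2n\rfloor-8\log(T|\mathcal N|)-1.$$

Since $n\lesssim d/(\varepsilon^3(1-\rho))$, this proves part 1. ∎

### D.4 Proof of Corollary 1

Set $1-\rho=T^{-x'}$ with $x'>0$ fixed. By (6), $\tau_\rho=(\frac2\pi+o(1))\,x'\log T$. Note that $k=T^{o(1)}$ and $\log T=o(d)$.

If $x'<x$, Theorem 2(2) applies with a small fixed $\varepsilon$ and $\delta=1/3$. It gives
$$\mathrm{Reg}^*\lesssim_Md\,T^{1-x'}+k\log T.$$

If $x<x'<1$, Theorem 2(1) applies with a small fixed $\varepsilon$. For $\alpha\ge\exp(-d)$ its second term is $T^{o(1)}$, so
$$\mathrm{Reg}^*\ge T^{1-x'-o(1)}.$$

When $x<1$, let $x'$ tend to $x$ from both sides. When $x>1$, take $x'\in(1,x)$. ∎
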